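\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mM}{\mathbf{M}}\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}\newcommand{\mW}{\mathbf{W}}\newcommand{\mZ}{\mathbf{Z}}
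\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}

\title{Coded coordinate descent: solving linear systems with about one evaluation per entry and without storing the matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers such as subspace-constrained randomized coordinate descent (SC-RCD) avoid storing a dense $n\times n$ matrix by recomputing its entries. Each further digit of accuracy then costs another $\Omega(n^2)$ entry evaluations. We show that this repetition can be avoided. Our variant of SC-RCD evaluates every entry once, keeps $o(n^2)$ linear checksums, and needs only $o(n^2)$ further evaluations for all of its iterations together. This holds whenever $o(n)$ pivots are used and $\sqrt{\bar\kappa_r}\log(1/\epsilon)=o(\log n/(\log\log n)^4)$, where $\bar\kappa_r$ is the normalized tail condition number and $\epsilon$ is the accuracy. The method rounds each step to a finite dictionary and decodes the residual update from a small set of entries that depends on the step. For a fixed condition number $\kappa$ and a fixed accuracy, $o(n^2)$ bits of memory suffice. We also prove that the adaptive choice of entries is necessary: with $o(n^2)$ bits, a solver that reads entries in any input-independent order needs $\Omega(n^2\sqrt\kappa\log(1/\epsilon))$ evaluations for small $\epsilon$. The results are asymptotic, and the method is not intended for practical dimensions.
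\end{abstract}

\section{Introduction}\label{sec:intro}

In many dense positive definite systems $\mA\vx=\vb$, the matrix $\mA\in\R^{n\times n}$ is given by a procedure that returns one entry at a time. Kernel ridge regression is the standard example. When entries are expensive and the matrix does not fit in memory, a solver is judged by \emph{how many entries it evaluates} and \emph{how much it stores}. This paper concerns the tradeoff between the two. We call $n(n+1)/2$ evaluations, one for each distinct entry, a \emph{pass}.

\paragraph{Subspace-constrained coordinate descent.}
Lok and Rebrova~\cite{LR} designed the SC-RCD method for this setting. It begins with $d$ steps of the RPCholesky algorithm~\cite{CETW}. Each step samples a pivot in proportion to the diagonal of the current residual matrix and eliminates it. The result is a pivot set $\cS$, a factor $\mF\in\R^{n\times d}$, and a residual
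\[
\mA^\circ=\mA-\mF\mF^\T=\mA-\mA_{:,\cS}(\mA_{\cS,\cS})^{-1}\mA_{\cS,:}.
\]
This takes $O(nd)$ evaluations, $O(nd)$ storage and $O(nd^2)$ operations. For $0\le r<n$, define the tail sum and the normalized tail condition number by
\[
\tau_r:=\sum_{i>r}\lambda_i(\mA),\qquad
\bar\kappa_r:=\frac{\tau_r}{(n-r)\lambda_{\min}(\mA)} .
\]
We will use the following case of the RPCholesky error bound.

\begin{theorem}[{\cite[Theorem~5.1]{CETW}}]\label{thm:rpc}
If $d\ge r+r\log(\tr(\mA)/\tau_r)$, then $\E\tr(\mA^\circ)\le2\tau_r$.
\end{theorem}

SC-RCD then runs block coordinate descent inside the affine subspace $\mA_{\cS,:}\vx=\vb_\cS$. Its iterations reach relative error $\epsilon$ with $O(n^2\bar\kappa_r\log(1/\epsilon))$ evaluations~\cite{LR}.

\paragraph{The cost of not storing the matrix.}
Adding momentum~\cite{NS,AQRY} lowers the cost to $O(\Theta)$ passes, where
\[
\Theta:=\sqrt{\bar\kappa_r}\,\log(1/\epsilon).
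\]
Even for a matrix with condition number $2$, every entry is still recomputed for every few digits of accuracy. Suppose that we can store $\delta n^2$ numbers, with $\delta$ small. Caching entries saves only an $O(\delta)$ fraction of the evaluations. The block conjugate gradient method~\cite{OLeary} with about $\delta n$ vectors terminates in $O(1/\delta)$ passes in exact arithmetic. Together these give $O(\min\{\Theta,1/\delta\})$ passes. The known lower bounds for matrix--vector queries~\cite{DEM,Shamir} and for streams of random equations~\cite{SSV,OAI} also grow with the accuracy, which suggests that the repetition is inherent.

\paragraph{Key question.}
\emph{Must a solver that stores a vanishing fraction of the matrix evaluate its entries again and again, or can all the iterations of SC-RCD be run for the price of about one pass?}

\subsection{Notation}
Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. Subscripts select submatrices, and $\ve_\cJ$ consists of the columns of $\mI$ indexed by $\cJ$. Eigenvalues are listed in decreasing order. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\vx}_\mA^2=\vx^\T\mA\vx$. The matrix $\off(\mM)$ is $\mM$ with its diagonal set to zero. The solution is $\vx^*=\mA^{-1}\vb$. Throughout, $n$ exceeds an absolute constant, and the block size is
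\begin{equation}\label{eq:ell}
\ell:=\left\lfloor\frac{c_0\log n}{(\log\log n)^4}\right\rfloor,
\end{equation}
where $c_0\in(0,1)$ is an absolute constant fixed in Section~\ref{sec:code}.

\subsection{Main results}

\paragraph{\textit{I. Coded SC-RCD}.}
An iteration of block coordinate descent touches the matrix only to form a product $\mA_{:,\cJ}\vz$ for the residual update. We make this product cheap with three changes.
\begin{itemize}
\item The blocks $\cJ$ come from a fixed partition into sets of size at most $\ell$. The subspace constraint ensures that this costs only a constant factor in the rate bound.
\item Each step is rounded to a multiple of a vector $\vz$ in the finite dictionary
\[
\mathcal D_\cJ:=\{\vz\in\Z^{\cJ}:\norm{\vz}_1\le2\ell\}.
\]
\item The product $\mA_{:,\cJ}\vz$ is decoded exactly from stored checksums and an $\eta$ fraction of the rows of $\mA_{:,\cJ}$. \emph{Which rows are read depends on $\vz$.}
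\end{itemize}
Algorithm~\ref{alg:main} combines these changes with momentum.

\begin{algorithm}[ht]
\caption{Coded SC-RCD}\label{alg:main}
\begin{algorithmic}[1]
\Require Positive definite $\mA$, vector $\vb$, rank $d$, read fraction $\eta$, accuracy $\epsilon$, bound $0<\mu\le\lambda_{\min}(\mA)$
\State Compute $\cS,\mF$ by $d$ steps of RPCholesky, and set $\vb^\circ\gets\vb-\mA_{:,\cS}(\mA_{\cS,\cS})^{-1}\vb_\cS$
\State Partition $[n]\setminus\cS$ into blocks $\cJ$ \Comment{Lemma~\ref{lem:partition}}
\State $L_\cJ\gets\max_{j\in\cJ}\mA^\circ_{j,j}+\norm{\off(\mA^\circ_{\cJ,\cJ})}_F$ for each block
\State $\Sigma\gets\sum_\cJ\sqrt{L_\cJ}$, \quad $p_\cJ\gets\sqrt{L_\cJ}/\Sigma$, \quad $\theta\gets\sqrt\mu/(2\Sigma)$
\State In one pass, form the checksums of every $\mA_{:,\cJ}$ for $\mathcal D_\cJ$ \Comment{Theorem~\ref{thm:code}}
\State $\vx\gets\mathbf 0$, \quad $\vw\gets\mathbf 0$
\For{$k=1,\dots,\lceil\theta^{-1}\log(2/\epsilon)\rceil$}
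\State $\vy\gets(\vx+\theta\vw)/(1+\theta)$, and sample a block $\cJ$ with probability $p_\cJ$
\State $\vg_\cJ\gets(\mA\vy)_\cJ-\mF_{\cJ,:}(\mF^\T\vy)-\vb^\circ_\cJ$, \quad $\gamma\gets\norm{\vg_\cJ}/\sqrt\ell$
\State Round each entry of $\vg_\cJ/\gamma$ up or down, without bias, to get $\vz$ \Comment{$\vz=\mathbf 0$ if $\gamma=0$}
\State $\vx\gets\vy-\frac{\gamma}{2L_\cJ}\ve_\cJ\vz$, \quad $\vw\gets(1-\theta)\vw+\theta\vy-\frac{\theta\gamma}{\mu p_\cJ}\ve_\cJ\vz$
\State Decode $\mA_{:,\cJ}\vz$, and update the stored vectors $\mA\vx,\mA\vw,\mF^\T\vx,\mF^\T\vw$
\EndFor
\State \Return $\widehat\vx=\vx+\ve_\cS(\mA_{\cS,\cS})^{-1}(\vb-\mA\vx)_\cS$ \Comment{Enforces $\mA_{\cS,:}\widehat\vx=\vb_\cS$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mA$ be positive definite, and let $\epsilon\in(0,1/2]$, $\eta\in[1/\log n,1]$ and $\mu\in[\lambda_{\min}(\mA)/2,\lambda_{\min}(\mA)]$. Fix $r$ such that
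\[
d:=\lceil r+r\log(\tr(\mA)/\tau_r)\rceil+\lceil\ell^2\log_2(4n)\rceil<n .
\]
In exact arithmetic, the output of Algorithm~\ref{alg:main} satisfies $\E\norm{\widehat\vx-\vx^*}_\mA^2\le\epsilon\norm{\vx^*}_\mA^2$. The expected number of entry evaluations is at most
\[
\frac{n(n+1)}2+O(nd)+O(\eta\,\Theta\,n^2),
\]
and the storage is $O(nd+n^2/(\eta\ell))$ numbers. The expected number of arithmetic operations is $O(nd^2)+n^{2+o(1)}\Theta$.
\end{theorem}

Leaving aside the $O(nd)$ terms, storage $O(\delta n^2)$ with $1/\ell\le\delta\le1$ therefore gives
\[
1+O\Bigl(\frac{\Theta}{\delta\ell}\Bigr)\quad\text{passes}.
\]
This improves on $\min\{\Theta,1/\delta\}$ when $\Theta$ and $1/\delta$ are both large and both $o(\ell)$. For example, if both equal $(\log n)^{0.49}$, the number of passes falls from order $(\log n)^{0.49}$ to $1+o(1)$. Choosing $\eta=(\Theta\ell)^{-1/2}$ answers the key question.

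\begin{corollary}\label{cor:onepass}
If $d=o(n)$ and $\Theta=o(\log n/(\log\log n)^4)$, then coded SC-RCD needs $1+o(1)$ passes in expectation and $o(n^2)$ storage.
\end{corollary}

A count of real numbers can hide information in their digits. The next result shows that the saving remains when memory is counted in bits.

\begin{theorem}\label{thm:bits}
Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There is a randomized algorithm that, for every $\vb$ and every $\mA$ with $\mI\preceq\mA\preceq\kappa\mI$, returns $\widehat\vx$ with
\begin{equation}\label{eq:success}
\norm{\widehat\vx-\vx^*}_\mA^2\le\epsilon\norm{\vx^*}_\mA^2
\end{equation}
with probability $1-o(1)$. It makes one pass and $O(n^2/\sqrt{\log n})$ further evaluations, and it uses $O(n^2(\log\log n)^6/\sqrt{\log n})$ bits of memory. The constants depend on $\kappa$ and $\epsilon$.
\end{theorem}

\begin{remark}[Scope]
The block size~\eqref{eq:ell} becomes large only for astronomical $n$. The storage is below $n^2$ by at most a logarithmic factor, which is far more than SC-RCD itself uses, and the arithmetic grows by a factor $n^{o(1)}$. These theorems describe what is possible with entry access, and we report no experiments.
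\end{remark}

\paragraph{\textit{II. Checksums for matrix--vector products}.}
Both algorithms rest on the following statement, which assumes nothing about the matrix.

\begin{theorem}\label{thm:code}
Let $\mathcal R$ be a commutative ring, let $\vz_1,\dots,\vz_q\in\mathcal R^{\ell'}$ with $\ell'\le\ell$ and $q\le16^\ell$, and let $\eta\in[1/\log n,1]$. There are at most $8n/\eta$ linear forms on $\mathcal R^{n\times\ell'}$, called checksums, and sets $\mathcal M_1,\dots,\mathcal M_q\subseteq[n]$ of size at most $\eta n$, with the following property. For every $\mG\in\mathcal R^{n\times\ell'}$ and $i\in[q]$, the vector $\mG\vz_i$ can be computed from the checksums of $\mG$ and the rows $\mG_{\mathcal M_i,:}$ in $n^{1+o(1)}$ operations. The checksums can be accumulated from the entries of $\mG$ in any order, with $n^{o(1)}$ operations per entry.
\end{theorem}

The number of checksums depends on neither $q$ nor $\ell'$. Applying the theorem to each block of $\ell$ columns shows, for instance, that $O(n^2/\sqrt\ell)$ stored ring elements let us multiply an arbitrary $n\times n$ matrix by any $0/1$ vector while reading at most $n^2/\sqrt\ell$ of its entries.

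\paragraph{\textit{III. A lower bound for nonadaptive solvers}.}
Coded SC-RCD lets the residual decide which entries are read. This cannot be avoided. A \emph{nonadaptive solver with $M$ bits} draws a random seed, which determines a list of matrix positions, with repetitions allowed. It evaluates these entries in order. After each evaluation it replaces its state in $\{0,1\}^M$ by an arbitrary measurable function of the state, the exact entry, the step number, $\vb$ and the seed. Its output is a function of the final state, $\vb$ and the seed. This model covers the access patterns of Krylov methods, of cyclic, shuffled and uniformly sampled coordinate descent, and of uniform sampling of single entries.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge2$ and $0<\epsilon\le(10\kappa)^{-4}$, and let $M=o(n^2)$. Suppose that a nonadaptive solver with $M$ bits achieves~\eqref{eq:success} with probability at least $1/2$ on every system with $\mI\preceq\mA\preceq\kappa\mI$. Then, for all sufficiently large $n$, it makes at least $n^2\sqrt\kappa\log(1/\epsilon)/3000$ evaluations.
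\end{theorem}

Chebyshev iteration matches this bound up to a constant. So with $o(n^2)$ bits, nonadaptive solvers need order $\sqrt\kappa\log(1/\epsilon)$ passes, while adaptive solvers need at most $1+o(1)$.

\subsection{Related works}

\paragraph{Coordinate descent and spectral outliers.}
Besides SC-RCD, solvers that are insensitive to large eigenvalues include Nystr\"om-preconditioned conjugate gradients~\cite{DEFTW}, accelerated block coordinate descent~\cite{DNRY}, and recursive preconditioning~\cite{DS}, which has the best dependence on the spectrum that we know of. These methods reduce the effective condition number. Their bounds still charge order $n^2$ entry accesses for each constant-factor decrease in the error. Our momentum scheme is that of~\cite{NS,AQRY}, and the unbiased rounding is that of~\cite{QSGD}.

\paragraph{Coded caching and succinct data structures.}
Our decoding rule stores a sum of many answers and cancels all but one of them using side information. This is the principle of coded caching, due to Maddah-Ali and Niesen~\cite{MN} and extended to linear functions in~\cite{WSJTC}. In our use, each possible step of the solver is a user, and the entries read for that step are its cache. The link between coded caching and Ruzsa--Szemer\'edi graphs appears in~\cite{STD}. The arrangement in Section~\ref{sec:code} adapts the construction of such graphs from nearly orthogonal vectors by Fischer et al.~\cite{FLNRRS}; see also~\cite{GKK}. We use a product version so that a small read fraction $\eta$ costs only $O(1/\eta)$ checksums per row.

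Splitting a vector into short blocks is the Four Russians technique, which speeds up matrix--vector products when more than $n^2$ storage is available~\cite{Williams}. With little extra storage, the problem has been studied in~\cite{CKL}, which gives lower bounds and a nearly matching construction for the Boolean semiring. It is related to matrix rigidity~\cite{NR}. Covering codes give a tradeoff between reads and storage for quantized inner products~\cite{RRT}. We are not aware of an earlier use of these ideas to reduce the entry evaluations of a linear solver.

\paragraph{Lower bounds.}
Randomized solvers need $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix--vector products~\cite{DEM,Shamir}. For a stream of fresh Gaussian equations, subquadratic memory forces $\Omega(n\log\log(1/\epsilon))$ samples~\cite{SSV}, recently improved to $\Omega(n\log(1/\epsilon))$~\cite{OAI}. Neither model allows repeated access to single entries. The classical time--space tradeoff for exact solution~\cite{Abrahamson,BKW} does allow it, but gives only $\Omega(n^2)$ queries once a vector fits in memory. Our proof of Theorem~\ref{thm:lower} draws on the division of an oblivious computation among players~\cite{AM}, pointer chasing~\cite{NW}, color coding~\cite{AYZ}, and path expansions of Chebyshev polynomials in Wigner matrices~\cite{Sodin}.

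\subsection{Organization}
Section~\ref{sec:code} constructs the checksums. Section~\ref{sec:analysis} proves Theorems~\ref{thm:main} and~\ref{thm:bits}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, with one random matrix calculation deferred to Appendix~\ref{app:paths}.

\section{A general framework for coded matrix--vector products}\label{sec:code}

Consider first two rows $\vg_1^\T,\vg_2^\T$ and two vectors $\vz_1,\vz_2$. Store the single number $\vg_1^\T\vz_2+\vg_2^\T\vz_1$. To multiply by $\vz_1$, read only the first row. It gives $\vg_1^\T\vz_1$ directly, and it gives $\vg_2^\T\vz_1$ by subtraction. To multiply by $\vz_2$, read only the second row. One stored number serves both products.

In general, each checksum will have one term for every dictionary vector. We arrange the terms so that the unwanted ones always lie in a small set of rows.

\begin{proof}[Proof of Theorem~\ref{thm:code}]
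\emph{Labels.} Put $t=\lceil\log_2(4/\eta)\rceil$ and $m=192t^2\ell$. Choose $\vu_1,\dots,\vu_q\in\{-1,1\}^m$ with
\begin{equation}\label{eq:orth}
|\ip{\vu_i}{\vu_j}|\le\frac m{4t}\qquad\text{for all }i\ne j.
\end{equation}
By Hoeffding's inequality, independent uniform vectors violate~\eqref{eq:orth} with probability at most $q^2e^{-m/(32t^2)}\le(256e^{-6})^\ell<2/3$. So such vectors exist, and they can be found by sampling and checking.

Let $\Z_{2m}$ denote the integers modulo $2m$. Consider the group $\Gamma=(\Z_{2m}^m)^t$, with elements $f=(f_1,\dots,f_t)$. Since $t=O(\log\log n)$,
\[
\log|\Gamma|=mt\log(2m)=O(\ell(\log\log n)^4).
\]
Fix $c_0$ in~\eqref{eq:ell} so that $|\Gamma|\le\sqrt n$. Split the rows of $\mG$ into groups of size $|\Gamma|$. Fewer than $\sqrt n\le\eta n/2$ rows remain, and we include them in every $\mathcal M_i$. It now suffices to treat one group, whose rows we label $\vg_f^\T$ for $f\in\Gamma$.

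\emph{Checksums.} For $s\in\{0,1\}^t$, write $s\otimes\vu=(s_1\vu,\dots,s_t\vu)\in\Gamma$. Store
\begin{equation}\label{eq:checksum}
C(s,c):=\sum_{j=1}^q\vg_{c+s\otimes\vu_j}^\T\vz_j,\qquad s\in\{0,1\}^t,\ c\in\Gamma .
\end{equation}
There are $2^t|\Gamma|\le8|\Gamma|/\eta$ of these sums. Each entry of $\mG$ occurs in $2^tq=n^{o(1)}$ terms.

\emph{Rows to read.} For $i\in[q]$, define the surjective homomorphism
\[
\varphi_i:\Gamma\to\Z_{2m}^t,\qquad\varphi_i(f)=(\ip{\vu_i}{f_1},\dots,\ip{\vu_i}{f_t}).
\]
Put $f$ in $\mathcal M_i$ if every coordinate of $\varphi_i(f)$ is the residue of an integer in $[-\frac m{4t},\,m-1+\frac m{4t}]$. The fraction of such labels is
\[
2^{-t}\Bigl(1+\frac1{2t}\Bigr)^t\le2^{1-t}\le\frac\eta2 .
\]
With the leftover rows, this gives $|\mathcal M_i|\le\eta n$.

\emph{Decoding.} Fix $i$ and any $f\in\Gamma$. Since $\varphi_i(s\otimes\vu_i)=ms$, there is a unique $s\in\{0,1\}^t$ for which $c:=f-s\otimes\vu_i$ satisfies $\varphi_i(c)\in\{0,\dots,m-1\}^t$. For $j\ne i$,
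\[
\varphi_i(c+s\otimes\vu_j)=\varphi_i(c)+\ip{\vu_i}{\vu_j}\,s,
\]
so $c+s\otimes\vu_j\in\mathcal M_i$ by~\eqref{eq:orth}. The term $j=i$ in~\eqref{eq:checksum} is $\vg_f^\T\vz_i$. Hence
\[
\vg_f^\T\vz_i=C(s,c)-\sum_{j\ne i}\vg_{c+s\otimes\vu_j}^\T\vz_j ,
\]
and the right side uses only one checksum and rows in $\mathcal M_i$. This takes $n^{o(1)}$ operations for each $f$.
\end{proof}

\section{Analysis of coded SC-RCD}\label{sec:analysis}

\subsection{Convergence rate}

\paragraph{Reduction to the Schur complement.}
The matrix $\mA^\circ$ vanishes on the rows and columns in $\cS$. Let $\mH$ be its principal submatrix on $[n]\setminus\cS$. Since $\mH^{-1}$ is a principal submatrix of $\mA^{-1}$, we have $\mH\succeq\mu\mI$. The vectors $\vx,\vw,\vy$ in Algorithm~\ref{alg:main} vanish on $\cS$, and we identify them with vectors indexed by $[n]\setminus\cS$. Let $\bar\vx$ be the restriction of $\vx^*$ to these coordinates, and define
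\[
f(\vx):=\tfrac12\norm{\vx-\bar\vx}_\mH^2 .
\]
Because $\vb^\circ=\mA^\circ\vx^*$, the vector $\vg_\cJ$ in the algorithm is a block of $\vg:=\nabla f(\vy)$. The output satisfies $\widehat\vx-\vx^*=(\mI-\ve_\cS(\mA_{\cS,\cS})^{-1}\mA_{\cS,:})(\vx-\vx^*)$, and so
\begin{equation}\label{eq:lift}
\norm{\widehat\vx-\vx^*}_\mA^2=2f(\vx).
\end{equation}

\paragraph{Rounded steps.}
If $\gamma\ne0$, the vector $\vg_\cJ/\gamma$ has norm $\sqrt\ell$ and at most $\ell$ entries. Rounding changes each entry by at most $1$, with variance at most $1/4$. Thus $\vz\in\mathcal D_\cJ$ and, given the block,
\begin{equation}\label{eq:round}
\E[\gamma\vz]=\vg_\cJ,\qquad\E\norm{\gamma\vz}^2\le2\norm{\vg_\cJ}^2 .
\end{equation}
Also $|\mathcal D_\cJ|\le2^\ell\binom{3\ell}\ell\le16^\ell$, so Theorem~\ref{thm:code} applies. The usual analysis of accelerated coordinate descent extends to steps that satisfy~\eqref{eq:round}.

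\begin{lemma}\label{lem:rate}
Fix the pivots and the partition, and let $\Psi=f(\vx)+\frac\mu2\norm{\vw-\bar\vx}^2$. The value $\Psi^+$ after one iteration satisfies $\E[\Psi^+\mid\vx,\vw]\le(1-\theta)\Psi$.
\end{lemma}

\begin{proof}
We have $\mu\le\norm{\mH_{\cJ,\cJ}}\le L_\cJ$, so $\theta\le1/2$. Let $Q=\sum_\cJ\norm{\vg_\cJ}^2/\sqrt{L_\cJ}$. Expanding $f$ and using~\eqref{eq:round},
\[
\E f(\vx^+)\le f(\vy)-\sum_\cJ p_\cJ\frac{\norm{\vg_\cJ}^2}{4L_\cJ}=f(\vy)-\frac Q{4\Sigma}.
\]
With $\vv=(1-\theta)\vw+\theta\vy$, the same two moments give
\[
\frac\mu2\,\E\norm{\vw^+-\bar\vx}^2\le\frac\mu2\norm{\vv-\bar\vx}^2-\theta\ip{\vg}{\vv-\bar\vx}+\frac{\theta^2\Sigma}\mu Q .
\]
When we add these bounds, the terms in $Q$ cancel by the choice of $\theta$. Since $\theta(\vw-\vy)=\vy-\vx$, we have $\theta(\vv-\bar\vx)=\theta(\vy-\bar\vx)+(1-\theta)(\vy-\vx)$. Convexity of the squared norm then gives
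\begin{align*}
\E\Psi^+\le{}&(1-\theta)\Bigl[f(\vy)+\ip\vg{\vx-\vy}+\frac\mu2\norm{\vw-\bar\vx}^2\Bigr]\\
&+\theta\Bigl[f(\vy)+\ip\vg{\bar\vx-\vy}+\frac\mu2\norm{\vy-\bar\vx}^2\Bigr].
\end{align*}
The first bracket is at most $\Psi$ by convexity. The second is at most $f(\bar\vx)=0$ by strong convexity.
\end{proof}

\paragraph{A fixed partition.}
The checksums are tied to the blocks, so we cannot draw fresh blocks as in~\cite{LR}. We need a single partition for which $\sum_\cJ L_\cJ$ is of order $\tau_r/\ell$.

\begin{lemma}\label{lem:partition}
From the diagonal of $\mH$, one can draw a partition into at most $3n/\ell$ blocks of size at most $\ell$ such that
\[
\E\sum_\cJ L_\cJ\le\frac{2\tr(\mH)}\ell+2\sqrt{\log_2(4n)}\,\norm{\mH}_F .
\]
\end{lemma}

\begin{proof}
Pad $\mH$ with zeros to dimension $(2^s-1)\ell$, with $s$ minimal. Then $2^s-1\le3n/\ell$ and $s\le\log_2(4n)$. Sort the indices by decreasing diagonal entry, and cut the list into consecutive strata of sizes $2^i\ell$ for $0\le i<s$. Let $\mH_i$ be the principal submatrix on stratum $i$. Partition this stratum uniformly at random into $2^i$ blocks of size $\ell$.

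For $i\ge1$, each diagonal entry of $\mH_i$ is at most $\tr(\mH_{i-1})/(2^{i-1}\ell)$. Therefore
\[
\sum_\cJ\max_{j\in\cJ}\mH_{j,j}\le\norm{\mH}_F+\frac{2\tr(\mH)}\ell .
\]
Two distinct indices in stratum $i$ share a block with probability at most $2^{-i}$. By Cauchy--Schwarz, the expected sum of $\norm{\off(\mH_{\cJ,\cJ})}_F$ over its $2^i$ blocks is at most $\norm{\mH_i}_F$. Finally, $\sum_i\norm{\mH_i}_F\le\sqrt s\,\norm{\mH}_F$. Deleting the padding and any empty blocks completes the proof.
\end{proof}

A few additional pivots make the Frobenius term small.

\begin{lemma}\label{lem:frob}
For $d$ as in Theorem~\ref{thm:main}, we have $\E\tr(\mH)\le2\tau_r$ and $\E\norm{\mH}_F\le2\tau_r/(\ell\sqrt{\log_2(4n)})$.
\end{lemma}

\begin{proof}
Write $d=d_0+d_1$ for the two terms defining $d$, and let $\mA^{(i)}$ be the residual after $i$ pivots. These matrices are positive semidefinite and decrease in the Loewner order, so their traces and Frobenius norms decrease. The pivot rule gives
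\[
\E\bigl[\tr(\mA^{(i)})-\tr(\mA^{(i+1)})\bigm|\mA^{(i)}\bigr]=\frac{\norm{\mA^{(i)}}_F^2}{\tr(\mA^{(i)})}.
\]
Summing over $d_0\le i<d$ yields $d_1\E[\norm{\mA^{(d)}}_F^2\mid\mA^{(d_0)}]\le\tr(\mA^{(d_0)})^2$. Both claims now follow from Jensen's inequality and Theorem~\ref{thm:rpc}.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $\Psi\le2f(\mathbf 0)\le\norm{\vx^*}_\mA^2$. By~\eqref{eq:lift} and Lemma~\ref{lem:rate}, the expected squared error after $k$ iterations is at most $2e^{-\theta k}\norm{\vx^*}_\mA^2$, for any pivots and partition. This proves the error bound.

Lemmas~\ref{lem:partition} and~\ref{lem:frob} give $\E\sum_\cJ L_\cJ\le8\tau_r/\ell$. By Cauchy--Schwarz and $\tau_r/\mu\le2n\bar\kappa_r$,
\[
\E\,\theta^{-1}=\frac{2\,\E\Sigma}{\sqrt\mu}\le\frac2{\sqrt\mu}\sqrt{\frac{3n}\ell\cdot\frac{8\tau_r}\ell}\le\frac{14\,n\sqrt{\bar\kappa_r}}\ell .
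\]
So there are $O(n\Theta/\ell)$ iterations in expectation. The vectors $\mA\vy$ and $\mF^\T\vy$ are linear combinations of stored vectors. An iteration therefore evaluates only the at most $\eta n\ell$ entries needed to decode $\mA_{:,\cJ}\vz$, and it takes $n^{1+o(1)}$ operations.

RPCholesky and the numbers $L_\cJ$ require $O(nd)$ evaluations and $O(nd^2)$ operations, since $\ell\le d$. To form the checksums, evaluate each $\mA_{i,j}$ with $i\le j$ once and use it for both symmetric positions. This takes $n^{2+o(1)}$ operations. There are at most $(3n/\ell)(8n/\eta)$ checksums, and everything else fits in $O(nd)$ storage.
\end{proof}

\subsection{Finite precision}

Each checksum adds up $q$ terms, so storing it as an integer could cost $\log q$ bits and cancel the saving. However, we only ever recover one term at a time. It is enough to store the sum modulo a small number.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
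Let $K=\lceil\log n\rceil$, $h=1/(K\lceil\sqrt n\rceil)$ and $\eta=1/\sqrt{\log n}$.

\emph{Reproducible rounding.} Take a prime $p\in[n^2,2n^2]$. The values of a random polynomial of degree less than $2K$ modulo $p$ give $2K$-wise independent variables $\xi_{i,j}$, $i\le j$, uniform on $\{0,1/p,\dots,(p-1)/p\}$. Storing the polynomial takes $O(\log^2n)$ bits. Define the symmetric integer matrix $\mN$ by $\mN_{i,j}=\lfloor\mA_{i,j}/h+\xi_{i,j}\rfloor$. Any entry of $\mN$ can be recomputed from one evaluation.

The matrix $\mE=\mN-\mA/h$ has entries in $[-1,1]$, with means at most $1/p$ in absolute value. The moment $\E\tr(\mE^{2K})$ is the same as under full independence. By the standard norm bound for matrices with independent bounded entries~\cite[\S4.4]{Vershynin}, it is at most $n(C\sqrt n)^{2K}$ for an absolute constant $C$. Markov's inequality gives $\norm\mE\le eC\sqrt n$ with probability at least $1-1/n$. On this event, $\norm{h\mN-\mA}=O(1/K)$.

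\emph{The pass.} Since $\norm\mA_F^2\le\kappa^2n$, only $O(n^2/K^2)$ entries of $\mN$ exceed $K^2$ in absolute value. Store them with their positions, using $O(n^2/K)$ bits. Let $\mN'$ be $\mN$ with these entries set to zero.

Split the columns into blocks of size at most $\ell'=\lfloor\ell/\log(2K^2+1)\rfloor$, using $\lceil n/\ell'\rceil$ blocks. The dictionary consists of all integer vectors with entries in $[-K^2,K^2]$, and it has size at most $e^\ell$. Apply Theorem~\ref{thm:code} to each block of $\mN'$ over the integers modulo $2K^5+1$. Each entry of a block product has absolute value at most $K^5$, so its residue determines it. The checksums occupy
\[
O\Bigl(\frac n{\ell'}\cdot\frac n\eta\cdot\log K\Bigr)=O\Bigl(\frac{n^2(\log\log n)^6}{\sqrt{\log n}}\Bigr)\quad\text{bits}.
\]

\emph{Products.} Given $\vx\ne\mathbf 0$, let $\vx'$ keep the entries that exceed $K\norm\vx/\sqrt n$ in absolute value. There are at most $n/K^2$ of them, and we compute $\mN\vx'$ by reading their columns. Round $\vx-\vx'$ to $\gamma\vz$, where $\gamma=\norm\vx/(K\sqrt n)$ and $\vz$ has integer entries in $[-K^2,K^2]$. Compute $\mN\vz$ from the stored large entries and by decoding one block at a time. This takes $O(\eta n^2)$ evaluations in all, and
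\[
\norm{h\mN(\vx'+\gamma\vz)-\mA\vx}=O(\norm\vx/K).
\]

\emph{Solving.} Scale so that $\norm\vb=1$. Started from zero, the exact iteration $\vx\gets\vx+(\vb-\mA\vx)/\kappa$ achieves~\eqref{eq:success} with $\epsilon/4$ in place of $\epsilon$ after $\lceil\kappa\log(4/\epsilon)\rceil$ steps. This number does not depend on $n$. Using the approximate products and $O(\log n)$-bit vector entries therefore changes the result by $o(1)$. Since $\norm{\vx^*}_\mA^2\ge1/\kappa$, the output satisfies~\eqref{eq:success} for large $n$.
\end{proof}

\section{Lower bound for nonadaptive solvers}\label{sec:lower}

We expand the solution of a random system as a sum over paths. A short list of evaluations meets the edges of most long paths out of order. We show that the solver's output is nearly orthogonal to the contribution of those paths.

In this section $\kappa$ and $\epsilon$ are fixed, and implied constants may depend on them. We write $o_P(1)$ and $O_P(1)$ for quantities that tend to zero, or stay bounded, in probability as $n\to\infty$.

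\subsection{The random system and its hard paths}

Let $\mW$ be symmetric, with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it. Let $\vb\sim\mathcal N(\mathbf 0,\mI/n)$ be independent of $\mW$. Define $\rho\in(0,1)$ and $\mA$ by
\[
\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2=\frac{3\kappa}4,\qquad\mA=(1+\rho^2)\mI-\rho\mW .
\]
Put $a=\frac78(1-\rho)^2$, so that $a\ge1/(2\kappa)$. Since $\norm\mW=2+o_P(1)$, we have $a\mI\preceq\mA\preceq\kappa a\mI$ with probability $1-o(1)$. We run the solver on $(\mA/a,\vb/a)$. By averaging, we may fix a seed for which it succeeds with probability at least $1/2-o(1)$. The list of positions is now deterministic.

Write $\Theta_0=\sqrt\kappa\log(1/\epsilon)$; the hypotheses give $\Theta_0\ge16$. Let $k=2T-1$ be the largest odd integer not exceeding $\Theta_0/16$. The quantity $\sqrt\kappa\log(1/\rho)=2\sqrt\kappa\operatorname{artanh}(2/\sqrt{3\kappa})$ decreases in $\kappa$ and is less than $4$ at $\kappa=2$. Hence
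\begin{equation}\label{eq:kT}
\rho^k\ge\epsilon^{1/4},\qquad T\ge\Theta_0/48 .
\end{equation}

Suppose that the solver makes fewer than $\Theta_0n^2/3000$ evaluations. Put $R=T^3$ and $\phi=1/(30T^2)$. For large $n$, we can cut the list into $R$ consecutive \emph{batches} of at most $\phi n^2/2$ evaluations each. Let $s_t$ be the state after batch $t$. The \emph{type} of a pair $\{i,j\}$ is the set of batches that evaluate $\mA_{i,j}$ or $\mA_{j,i}$.

A \emph{path} of length $j$ is a sequence $(i_0,\dots,i_j)$ of distinct indices. Its matrix is
\[
\mW_{i_j,i_{j-1}}\cdots\mW_{i_1,i_0}\,\ve_{i_j}\ve_{i_0}^\T .
\]
Call a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ of subsets of $[R]$ \emph{hard} if
\begin{enumerate}
\item[(H1)] $\sigma_j\cap\sigma_{j+1}=\emptyset$ for every $j<T$, and
\item[(H2)] there are no $u_1<\dots<u_T$ with $u_j\in\sigma_j$ for all $j$.
\end{enumerate}
A path of length $k$ is \emph{hard} if the types of its edges $\{i_0,i_1\},\{i_2,i_3\},\dots,\{i_{k-1},i_k\}$ form a hard sequence. Let $\mZ$ be the sum of the matrices of the hard paths, and let $\beta n^{k+1}$ be their number.

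For independent uniform indices $i_0,\dots,i_k$, these $T$ edges are independent. Each is read in a given batch with probability at most $\phi$, and the indices are distinct with probability $1-o(1)$. A union bound gives, for large $n$,
\begin{equation}\label{eq:beta}
\beta\ge1-TR\phi^2-\binom RT\phi^T-o(1)\ge1-\frac1{900}-\Bigl(\frac e{30}\Bigr)^T-o(1)\ge\frac45 .
\end{equation}

The hard paths carry a definite part of the solution. The following lemma is proved in Appendix~\ref{app:paths}.

\begin{lemma}\label{lem:paths}
We have $\norm{\mZ\vb}^2=\beta+o_P(1)$ and $\ip{\mZ\vb}{\vx^*}=\beta\rho^k+o_P(1)$.
\end{lemma}

\subsection{The output misses the hard paths}

A \emph{masked copy} of $\mW$ is obtained by setting a deterministic, possibly nonsymmetric, set of entries to zero. Every fixed moment of its spectral norm is $O(1)$, uniformly in the mask. Indeed, each of its two triangular parts is a conditional expectation of a matrix with independent $\mathcal N(0,1/n)$ entries.

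Fix a coloring $\chi:[n]\to\{0,\dots,k\}$ and a hard sequence $\sigma$. Let $U_j$ be the set of pairs of type $\sigma_j$ whose endpoints have colors $2j-2$ and $2j-1$. Let $\mG_j$ be the masked copy that keeps $(i,i')$ when $\{i,i'\}\in U_j$ and $\chi(i)=2j-1$. For $j<T$, let $\mB_j$ keep $(i,i')$ when $\chi(i)=2j$ and $\chi(i')=2j-1$. Under a uniformly random coloring, a given path receives the colors $0,\dots,k$ in order with probability $(k+1)^{-(k+1)}$. Therefore
\begin{equation}\label{eq:color}
\mZ=(k+1)^{k+1}\,\E_\chi\sum_{\sigma\text{ hard}}\mG_T\mB_{T-1}\mG_{T-1}\cdots\mB_1\mG_1 .
\end{equation}

We use Talagrand's transportation inequality~\cite{Talagrand} in the following form. Let $\vg$ be a standard Gaussian vector conditioned on a set $\Omega$ of Gaussian measure $\nu(\Omega)>0$. Then the triangular (Knothe--Rosenblatt) map determined by $\Omega$ sends $\vg$ to a standard Gaussian vector $\widetilde\vg$ with
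\begin{equation}\label{eq:talagrand}
\E\norm{\vg-\widetilde\vg}^2\le2\log(1/\nu(\Omega)).
\end{equation}
This map is built from conditional distribution functions, so it is measurable in the parameters that define $\Omega$.

\begin{lemma}\label{lem:miss}
Let $\vy$ be a unit vector determined by $s_R$ and $\vb$. Then $\ip\vy{\mZ\vb}=o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\chi$ and $\sigma$. Set $\mB_T=\mI$, $\vv_0=\vb$ and $\vv_j=\mB_j\mG_j\vv_{j-1}$. We will show that $\ip\vy{\vv_T}=o_P(1)$ uniformly in $\chi$ and $\sigma$. Since $\E\norm{\vv_T}^2=O(1)$, the convergence then holds in mean, and the lemma follows from~\eqref{eq:color}.

\emph{Waiting times.} Put $t_0=0$. Let $t_j$ be the largest integer $t\in[t_{j-1},R]$ such that $\sigma_j$ contains no batch in $(t_{j-1},t]$. If $t_T<R$, then the batches $t_j+1\in\sigma_j$ are nondecreasing in $j$, and strictly increasing by (H1). This contradicts (H2), so $t_T=R$.

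Let $\mathcal F_j$ be the sigma-field generated by $\vb$, the entries of $\mW$ outside $U_j$, and the states up to batch $t_{j-1}$. No batch in $(t_{j-1},t_j]$ reads $U_j$. Hence the states up to batch $t_j$ are $\mathcal F_j$-measurable. So are $\vv_{j-1}$, $\mB_j$ and $\mG_{j+1}$, because they involve other pairs of colors.

\emph{Replacing $\mG_j$ by a fresh matrix.} Let $\vg_j$ list the entries of $\sqrt n\,\mW$ in $U_j$. Given $\vb$ and the other entries, the states up to batch $t_{j-1}$ partition the possible values of $\vg_j$ into at most $2^{RM}$ cells. Let $\Omega_j$ be the cell that occurs. Given $\mathcal F_j$, the vector $\vg_j$ is standard Gaussian conditioned on $\Omega_j$. The entropy of the partition gives $\E\log(1/\nu(\Omega_j))\le RM$.

Applying~\eqref{eq:talagrand}, we obtain a matrix $\widetilde\mG_j$ that is a function of $\Omega_j$ and $\mG_j$. It has the law of $\mG_j$ and is independent of $\mathcal F_j$. The difference $\mE_j=\mG_j-\widetilde\mG_j$ satisfies
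\begin{equation}\label{eq:defect}
\E\norm{\mE_j}_F^2\le2RM/n=o(n),\qquad\norm{\mE_j}=O_P(1).
\end{equation}
Since $t_0=0$, we have $\mE_1=\mathbf 0$.

\emph{The matrix $\mE_{j+1}$ is $\mathcal F_j$-measurable.} The cell $\Omega_{j+1}$ is defined by the conditions that each batch $t\in\sigma_{j+1}$ with $t\le t_j$ takes the state $s_{t-1}$ to $s_t$. The other batches do not read $U_{j+1}$ and impose no condition. By (H1), the batches in $\sigma_{j+1}$ read nothing in $U_j$. So $\Omega_{j+1}$ is determined by $\mathcal F_j$, and hence so is $\mE_{j+1}$. Set $\mE_{T+1}=\vy^\T$. This row vector has norm one, and it is $\mathcal F_T$-measurable because $t_T=R$.

\emph{Induction.} For $1\le j\le T$,
\[
\mE_{j+1}\vv_j=\mE_{j+1}\mB_j\widetilde\mG_j\vv_{j-1}+\mE_{j+1}\mB_j(\mE_j\vv_{j-1}).
\]
The entries of $\widetilde\mG_j$ are independent and centered, with variance at most $1/n$. Thus, by~\eqref{eq:defect},
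\[
\E\bigl[\norm{\mE_{j+1}\mB_j\widetilde\mG_j\vv_{j-1}}^2\bigm|\mathcal F_j\bigr]\le\frac{\norm{\mE_{j+1}}_F^2\norm{\mB_j}^2\norm{\vv_{j-1}}^2}n=o_P(1).
\]
It follows that $\norm{\mE_{j+1}\vv_j}\le o_P(1)+O_P(1)\norm{\mE_j\vv_{j-1}}$. Starting from $\mE_1=\mathbf 0$, we reach $\mE_{T+1}\vv_T=\ip\vy{\vv_T}=o_P(1)$ in $T$ steps. None of the estimates depends on $\chi$ or $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the bound fails for infinitely many $n$, and use the construction above. With probability at least $1/2-o(1)$, the solver succeeds and $\mA\succeq a\mI$. On this event,
\[
\norm{\widehat\vx-\vx^*}\le\frac{\sqrt\epsilon\,\norm\vb}a\le2\kappa\sqrt\epsilon\,\norm\vb\le\frac{\epsilon^{1/4}}5\norm\vb,
\qquad\norm{\widehat\vx}=O(\norm\vb).
\]
Applying Lemma~\ref{lem:miss} to the direction of $\widehat\vx$ gives $\ip{\mZ\vb}{\widehat\vx}=o_P(1)$ on this event. Since $\norm\vb=1+o_P(1)$, Lemma~\ref{lem:paths} and Cauchy--Schwarz yield
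\[
\beta\rho^k\le\sqrt\beta\,\epsilon^{1/4}/5+o(1).
\]
This contradicts~\eqref{eq:kT} and~\eqref{eq:beta}.
\end{proof}

\section{Conclusion}

A solver that cannot store its matrix need not keep recomputing it. When $\sqrt{\bar\kappa_r}\log(1/\epsilon)$ is slightly sublogarithmic in $n$ and $o(n)$ pivots suffice, coded SC-RCD uses $1+o(1)$ passes and $o(n^2)$ storage. For fixed $\kappa$ and small fixed $\epsilon$, every input-independent order of evaluation needs order $\sqrt\kappa\log(1/\epsilon)$ passes with $o(n^2)$ bits.

We do not know whether $1+o(1)$ passes suffice with storage $n^{2-c}$, or with the $O(nd)$ storage of SC-RCD. Our construction saves at most a logarithmic factor, because its dictionary grows exponentially with the block size. It would also be useful to find checksum schemes that give a constant-factor saving at realistic dimensions.

\appendix
\section{Path expansion technical proof}\label{app:paths}

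\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Let $\mP_j$ be the sum of the matrices of all paths of length $j$, with $\mP_0=\mI$ and $\mP_{-1}=\mathbf 0$. All lengths below are fixed as $n\to\infty$.

\emph{Orthogonality.} Two distinct paths with the same first index have different edge sets, so their monomials are uncorrelated. Since $\E[\vb\vb^\T]=\mI/n$,
\[
\E\norm{\mZ\vb}^2=\beta,\qquad\E\ip{\mZ\vb}{\mP_j\vb}=\beta\,\mathbf 1\{j=k\},\qquad\E\norm{\mP_j\vb}^2\le1 .
\]
Each of these three random variables has variance $O(1/n)$. To see this, use~\eqref{eq:color} and the same coloring identity for $\mP_j$. They express each variable as a linear combination of terms $\vb^\T\mM_1\cdots\mM_u\vb$, where the $\mM_i$ are masked copies, $u=O(1)$, and the absolute values of the coefficients sum to $O(1)$. As a function of the underlying standard Gaussian variables, such a term has gradient norm at most
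\[
\frac2{\sqrt n}\Bigl(\norm\vb\prod_i\norm{\mM_i}+\norm\vb^2\sum_i\prod_{i'\ne i}\norm{\mM_{i'}}\Bigr).
\]
The Gaussian Poincar\'e inequality and the triangle inequality in $L^2$ give the variance bound. In particular, $\norm{\mZ\vb}^2=\beta+o_P(1)$.

\emph{Three-term recurrence.} We claim that
\begin{equation}\label{eq:recurrence}
\E\norm{\mW\mP_j-\mP_{j+1}-\mP_{j-1}}_F^2=O(1).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, the product $\mW\mP_j$ appends an index $i_{j+1}\ne i_j$ to each path $(i_0,\dots,i_j)$. There are three cases.
\begin{itemize}
\item If $i_{j+1}$ is new, the terms sum to $\mP_{j+1}$.
\item If $i_{j+1}=i_{j-1}$, we obtain the matrix of each path $\pi=(i_0,\dots,i_{j-1})$ multiplied by $X_\pi=\sum_{i\notin\pi}\mW_{i,i_{j-1}}^2$. This factor is independent of the monomial of $\pi$, and $\E(X_\pi-1)^2=O(1/n)$. It is even in every entry of $\mW$, so distinct paths remain uncorrelated. The difference from $\mP_{j-1}$ has expected squared Frobenius norm at most $n^j\cdot n^{-(j-1)}\cdot O(1/n)=O(1)$.
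\item If $i_{j+1}\in\{i_0,\dots,i_{j-2}\}$, the walk has $j+1$ distinct indices and $j+1$ distinct edges. There are $O(n^{j+1})$ such walks, and each edge set arises from $O(1)$ of them. Their sum has expected squared Frobenius norm $O(1)$.
\end{itemize}
This proves~\eqref{eq:recurrence}.

\emph{Expansion of the solution.} By~\eqref{eq:recurrence}, the vectors $\mW\mP_j\vb$ and $\mP_{j+1}\vb+\mP_{j-1}\vb$ differ by $o_P(1)$ in norm. For any fixed $m\ge k$, telescoping gives
\[
\mA\sum_{j=0}^m\rho^j\mP_j\vb=\vb-\rho^{m+1}\mP_{m+1}\vb+\rho^{m+2}\mP_m\vb+o_P(1).
\]
Since $\norm{\mA^{-1}}\le2\kappa$ with probability $1-o(1)$, we obtain $\norm{\vx^*-\sum_{j\le m}\rho^j\mP_j\vb}\le4\kappa\rho^m+o_P(1)$. Taking the inner product with $\mZ\vb$ gives
\[
|\ip{\mZ\vb}{\vx^*}-\beta\rho^k|\le4\kappa\rho^m+o_P(1).
\]
As $m$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
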